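\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{algorithm}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{booktabs}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{remark}{\textbf{Remark}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\re}{Re}
\newcommand{\G}{\mathcal{G}}
\newcommand{\SK}{\mathcal{S}_K}
\newcommand{\SP}{\mathcal{S}_P}
\newcommand*{\QEDA}{\hfill\ensuremath{\square}}

\title{\LARGE \bf
A Doubly Exponential Lower Bound for Learning Static Distributed Stabilizing Controllers from Noisy Data
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the worst-case cost of learning a static distributed stabilizing gain from noisy data when a centralized stabilizing gain is already known. We construct a cycle of $N$ heterogeneous agents, some without inputs, with at most five states each. One entry of the system matrix is unknown, and the others are bounded rationals with $O(\log N)$ bits. A fixed two-hop gain stabilizes the network for every value of the unknown entry, and for each value a one-hop gain can assign any stable spectrum. Nevertheless, every algorithm that learns a stabilizing one-hop gain with probability $2/3$ incurs an expected quadratic cost of $2^{2^{\Omega(N)}}$. Earlier lower bounds for learning to stabilize linear systems are singly exponential. For bounded-degree networks with the same kind of data we prove an upper bound of $2^{2^{O(N\log N)}}$.
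\end{abstract}

\section{Introduction}
Learning-based control replaces a model of the plant by measured trajectories, and its first task is to find a stabilizing gain. For centralized state feedback, this can be done by gradually removing a damping or discount factor \cite{Jing21,Perdomo21}. In a multi-agent system the gain must also respect a communication graph. Jing, Bai, George, Chakrabortty and Sharma \cite{Jing21} first learn a centralized stabilizing gain, and then turn it into a distributed one by a data-based semi-definite program. Their guarantee requires exact data and the existence of a sparse Lyapunov matrix. Other sufficient conditions based on structured Lyapunov matrices are given in \cite{Furieri19,Eising22}.

This paper asks how far the second step of \cite{Jing21} can be improved. Suppose that a good centralized gain is available and that a distributed stabilizing gain exists. Can the latter be learned from noisy data at a reasonable cost? The strongest lower bounds that we know of for learning to stabilize linear systems are exponential in the state dimension \cite{Chen21,Tsiamis22,Zeng23}. They concern centralized control in discrete time, and do not apply once a centralized stabilizing gain is known. On the computational side, static output feedback stabilization is NP-hard \cite{Lofberg26,Ahmadi26,Barkai26} and complete for the existential theory of the reals \cite{Liu26}. The closest construction to ours is the reduction of Liu \cite{Liu26}, in which a chain of squarings forces doubly exponentially large gains. There, two inputs read all the outputs, the plant order is at least quadratic in the length of the chain, and the plant is known.

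We show that the cost of learning a static distributed gain can be doubly exponential in the number of agents. Our example is a cycle of agents of bounded size, some of them unactuated. Each input reads at most eight states, and each squaring takes a constant number of agents. Any stable spectrum can be assigned, so the difficulty does not come from slow closed-loop modes. On a denser graph, the bound persists even though the sparse Lyapunov matrix required in \cite{Jing21} exists for a suitable centralized gain. We also prove an upper bound, which shows that for bounded-degree networks of this kind only a factor $\log N$ in the top exponent is left open.

Repeated squaring is familiar from Khachiyan's example in semi-definite programming, see \cite{Pataki24}. Interpolation constraints at unstable poles are classical \cite{Youla74}, and the passage from two systems without a common stabilizer to a statistical bound follows \cite{Tsiamis22,Zeng23}. The new ingredient is a way of making interpolation constraints perform the squaring through purely local gains.

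Section \ref{sec:network} states the learning problem, constructs the network and describes its stabilizing gains. Section \ref{sec:cost} derives the lower and upper bounds. Section \ref{sec:example} works out the smallest case, and Section \ref{sec:conclusion} concludes. Theorem \ref{th:gains} is proved in the appendix.

\textbf{Notation}: A matrix is stable if its eigenvalues have negative real parts. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute value of an entry. The graph $\G^2$ joins the vertices at distance at most two in $\G$.

\section{Distributed Stabilization with a Known Centralized Gain}\label{sec:network}

As in \cite{Jing21}, consider $N$ agents on an undirected graph $\G$,
\begin{equation}\label{MAS}
\dot x_i=A_{ii}x_i+\sum_{j\in\mathcal N_i}A_{ij}x_j+B_iu_i,\quad i=1,\dots,N,
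\end{equation}
where $\mathcal N_i$ is the set of neighbors of $i$. An agent may have no input. We write (\ref{MAS}) as $\dot x=Ax+Bu$, with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. Let $\SK(\G)\subset\mathbb R^{m\times n}$ and $\SP(\G)\subset\mathbb R^{n\times n}$ consist of the matrices whose $(i,j)$ block vanishes whenever $i\ne j$ and $j\notin\mathcal N_i$. The method of \cite{Jing21} returns a stabilizing gain in $\SK(\G)$ if the centralized gain $K_s$ admits $P\in\SP(\G)$ with
\begin{equation}\label{LMI}
P\succ0,\quad (A-BK_s)^TP+P(A-BK_s)\prec0.
\end{equation}

We let only $q$ entries of $A$ be unknown:
\begin{equation}\label{family}
A(\theta)=A_0+\sum_{l=1}^q\theta_lE_l,\quad \theta\in[0,1]^q,
\end{equation}
where the $E_l$ are distinct matrices with one entry equal to 1 and the others 0. The data are generated by
\begin{equation}\label{SDE}
dx=(A(\theta)x+Bu)\,dt+dw,\quad x(0)=0,
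\end{equation}
where $w$ is a standard Wiener process in $\mathbb R^n$.

\begin{assumption}\label{as:main}
For every $\theta$, some $K\in\SK(\G)$ makes $A(\theta)-BK$ stable. Moreover, a gain $K_s\in\mathbb R^{m\times n}$ and a number $\kappa\ge1$ are known such that, for every $\theta$, the matrix $F=A(\theta)-BK_s$ satisfies $\|F\|\le\kappa$ and $\int_0^\infty\|e^{Ft}\|_F^2dt\le\kappa$.
\end{assumption}

\begin{problem}\label{pr:main}
Knowing everything except $\theta$, choose a horizon $T$ and a causal input, and observe $\{x(t),u(t),t\in[0,T]\}$. Return $K_d\in\SK(\G)$ such that, for every $\theta$, $A(\theta)-BK_d$ is stable with probability at least $2/3$.
\end{problem}

The input may be centralized, nonlinear and randomized. We require only that, for every $\theta$, (\ref{SDE}) has a solution with $\int_0^T\|u\|^2dt<\infty$ almost surely. The \emph{cost} of an algorithm is
\begin{equation}
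J(\theta)=\mathbb E_\theta\int_0^T\|x\|^2dt .
\end{equation}
If the algorithm keeps $\mathbb E_\theta\|x(t)\|^2\le\sigma^2$, then $T\ge J(\theta)/\sigma^2$. A lower bound on the cost is then a lower bound on the length of the experiment.

\subsection{A Cycle of Small Agents}

Fix an integer $L\ge1$, and set
\begin{equation}
a_0=64L,\quad z_j=2+\frac jL,\quad f_j=(s-z_j)^2(s-z_{j+1}).
\end{equation}
The network consists of physically decoupled \emph{cells}. A cell is specified by a monic polynomial $\pi$ of degree $r$ and an integer $\ell$. It has one input $u$, the dynamics
\begin{equation}\label{cell}
y^{(\ell)}=u,\qquad \pi(d/dt)\,\xi=y,
\end{equation}
and the states $y,\dots,y^{(\ell-1)},\xi,\dots,\xi^{(r-1)}$. Each cell is divided into two or three agents as in Table \ref{tab:cells}. Its first agent holds the input and all the states not listed in the table.

\begin{table}[htbp]
\centering
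\caption{The cells. The index $j$ runs from 1 to $L$.}\label{tab:cells}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llccc}
\toprule
Cell & $\pi(s)$ & $\ell$ & Agent 2 & Agent 3\\
\midrule
$\mathsf S_0$ & $f_0-1/(a_0L^3)$ & 3 & $y$ & \\
$\mathsf S_j$, $j<L$ & $f_j$ & 3 & $y,\xi$ & \\
$\mathsf S_L$ & $f_L-\theta$ & 3 & $y,\xi$ & \\
$\mathsf V_j$ & $(s-z_j)^3$ & 3 & $y,\xi$ & \\
$\mathsf W_j$ & $s-z_j$ & 3 & $y,\xi$ & \\
$\mathsf H_j$ (3 copies) & $s-z_j$ & 2 & $y$ & $\xi$\\
\bottomrule
\end{tabular}
\end{table}

Place the cells around a circle in any order, listing the agents of each cell consecutively from first to last. Let $\G$ be the resulting cycle. Then
\begin{equation}
N=15L+2,\quad n=25L+6,\quad m=6L+1.
\end{equation}
All physical couplings are between neighbors, so the network has the form (\ref{MAS}). Each agent has at most five states and at most one input. The parameter $\theta\in[0,1]$ is added to a single entry of $A$, so (\ref{family}) holds with $q=1$. The entries of $A_0$ and $B$ are rationals with $O(\log N)$ bits and absolute value at most 36.

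\subsection{The Closed-Loop Polynomial}

Number the cells $c=1,\dots,m$ cyclically. Write $s$ for $d/dt$, so that $y_c^{(i)}=s^i\pi_c\xi_c$ and $u_c=s^{\ell_c}\pi_c\xi_c$. Under $u=-Kx$ with $K\in\SK(\G)$, the input of cell $c$ reads the first two agents of that cell and the last agent of cell $c-1$. The closed loop is therefore
\begin{equation}\label{ring}
d_c(s)\xi_c+g_{c-1}(s)\xi_{c-1}=0,\quad c=1,\dots,m.
\end{equation}
The polynomials $d_c$ and $g_c$ depend on disjoint sets of entries of $K$, and range over the following sets.
\begin{itemize}
\item For a two-agent cell, $d_c$ is any real monic polynomial of degree $r_c+\ell_c$. Indeed, the $s^i$ with $i<r_c$ and the $s^i\pi_c$ with $i<\ell_c$ span all polynomials of lower degree.
\item For $\mathsf H_j$, $d_c$ is $s-z_j$ times any real monic polynomial of degree $\ell_c$, since the input does not read $\xi_c$.
\item The polynomial $g_c$ is any multiple of $\pi_c$ for $\mathsf S_0$, any constant for $\mathsf H_j$, and any real linear combination of $\pi_c$ and 1 for the other cells.
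\end{itemize}
For $\mathsf S_L$ we write
\begin{equation}\label{gL}
g_c=k_y(f_L-\theta)+k_\xi,
\end{equation}
where $k_y$ and $k_\xi$ are the entries of $K$ with which the next cell reads the states $y$ and $\xi$ of $\mathsf S_L$. Define
\begin{equation}
Z=\prod_{j=1}^L(s-z_j)^3,\qquad U=\prod_{c=1}^mg_c .
\end{equation}

\begin{lemma}\label{le:ring}
For every $K\in\SK(\G)$, $Z$ divides $\det(sI-A(\theta)+BK)-U$. Conversely, fix admissible polynomials $g_c$, and let $\chi$ be real and monic of degree $n$. If $Z$ divides $\chi-U$, then $\chi=\det(sI-A(\theta)+BK)$ for some $K\in\SK(\G)$.
\end{lemma}
\begin{proof}
Use the coordinates $\xi_c^{(i)}$, $i<r_c+\ell_c$. Since $\deg g_c<\deg d_c$, the closed-loop matrix is the block companion matrix of (\ref{ring}). Its characteristic polynomial is the determinant of the polynomial matrix in (\ref{ring}). As $m$ is odd, this equals $\prod_cd_c+U$. The cells $\mathsf H_j$ make $\prod_cd_c$ divisible by $Z$.

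Conversely, $\deg U\le7L+3<n$, so $(\chi-U)/Z$ is real and monic of degree $22L+6$. It is thus a product of real monic quadratics. The free factors of the $d_c$ have degrees 2, 4 or 6, adding up to $22L+6$. Distributing the quadratics among them gives $\prod_cd_c=\chi-U$.
\end{proof}

\subsection{The Stabilizing Gains}

By Lemma \ref{le:ring}, $U$ must agree to second order at each $z_j$ with a polynomial that has no roots nearby. Roughly speaking, a real zero of $U$ at a small distance $\delta$ from $z_j$ must then be offset by a complex pair at distance $O(\delta)$. Only $\mathsf S_j$ can supply this pair, and doing so draws its third zero to within $O(L\delta^2)$ of $z_{j+1}$. The cell $\mathsf S_0$ starts this process. The cells $\mathsf V_j$ and $\mathsf W_j$ adjust the value and the slope of $U$ at $z_j$. Let
\begin{equation}
\varepsilon_L=(32L)^{-2^L}.
\end{equation}

\begin{theorem}\label{th:gains}
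The network of Table \ref{tab:cells} has the following properties, where $C$ is an absolute constant.

(i) There is $K_s\in\SK(\G^2)$ with $\|K_s\|\le C$ such that $\|e^{(A(\theta)-BK_s)t}\|\le Ce^{-t}$ for all $\theta\in[0,1]$ and $t\ge0$.

(ii) Let $\theta\in[0,1]$, and let $\chi$ be any real monic polynomial of degree $n$ with all roots in $\re s\le1$. Then some $K\in\SK(\G)$ gives $\det(sI-A(\theta)+BK)=\chi$.

(iii) If $K\in\SK(\G)$ and all eigenvalues of $A(\theta)-BK$ have real part at most 1, then $k_y\ne0$ and
\begin{equation}\label{fragile}
0<\theta-\frac{k_\xi}{k_y}\le\frac{\varepsilon_L}2,\qquad
\|K\|_{\max}\ge\frac13\,\varepsilon_L^{-1/m}.
\end{equation}
\end{theorem}

\begin{remark}
Parts (i) and (ii) give Assumption \ref{as:main} with $\kappa=O(N)$. By (iii), every stabilizing gain in $\SK(\G)$ has an entry of size $2^{2^{\Omega(n)}}$. So even with exact data, writing such a gain as fractions in binary takes $2^{\Omega(n)}$ bits. The chain in \cite{Liu26} has length $O(\sqrt n)$, whereas ours has length $\Omega(n)$.
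\end{remark}

\section{The Cost of Learning a Distributed Stabilizing Controller}\label{sec:cost}

By (\ref{fragile}), a distributed stabilizing gain reveals $\theta$ to within $\varepsilon_L$. This gives our main result.

\begin{theorem}\label{th:lower}
For the network of Table \ref{tab:cells}, with $N=15L+2$ agents, every algorithm that solves Problem \ref{pr:main} satisfies
\begin{equation}\label{lower}
J(\theta)\ge\frac25\,(32L)^{2^{L+1}}\quad\text{for every }\theta\in[0,1].
\end{equation}
\end{theorem}
\begin{proof}
Fix $\theta$ with $J(\theta)<\infty$, and choose $\theta'\in[0,1]$ with $|\theta-\theta'|=\varepsilon_L$. By (\ref{fragile}), no gain in $\SK(\G)$ stabilizes both systems. Hence the event that $K_d$ stabilizes $A(\theta)$ has probability at least $2/3$ under $\theta$ and at most $1/3$ under $\theta'$. Let $\mathbb P_\theta$ be the joint law of the trajectory and of the algorithm's random seed. The data processing inequality for the Kullback--Leibler divergence gives
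\[
\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\ge\tfrac23\ln2+\tfrac13\ln\tfrac12=\tfrac13\ln2 .
\]
The input is the same functional of the trajectory and the seed under both laws. So the drifts differ by $b=(\theta-\theta')E_1x$. By Girsanov's formula \cite[Ch.~7]{Liptser01}, the log-likelihood ratio under $\mathbb P_\theta$ is $\int_0^Tb^Tdw+\frac12\int_0^T\|b\|^2dt$. The first term has mean zero because $J(\theta)<\infty$. Therefore $\mathrm{KL}(\mathbb P_\theta\|\mathbb P_{\theta'})\le\varepsilon_L^2J(\theta)/2$. Since $\frac23\ln2>\frac25$, (\ref{lower}) follows.
\end{proof}

\begin{remark}
Theorem \ref{th:gains}(iii) allows eigenvalues with real part up to 1. Thus (\ref{lower}) holds even if $K_d$ need only stabilize the damped system $A(\theta)-I$. It also holds for continuously differentiable static distributed laws that make the origin a stable equilibrium, by applying (iii) to their Jacobians.
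\end{remark}

One might hope that the networks admitting the certificate (\ref{LMI}) are easier. The next result shows that no rule for choosing $K_s$ and $P$ from noisy data avoids the lower bound.

\begin{corollary}\label{co:LMI}
For every $L$, there is a network of $21L+3$ agents, on a graph $\G^+$ of unbounded degree, that satisfies Assumption \ref{as:main} with $q=1$ and $\kappa=O(L)$ and has the following properties. For every $\theta$, (\ref{LMI}) has a solution in $\SP(\G^+)$ for some centralized gain depending on $\theta$. Yet every algorithm that solves Problem \ref{pr:main} satisfies (\ref{lower}).
\end{corollary}
\begin{proof}
Put an integrator before each input, so that $\dot x=A(\theta)x+Bv$ and $\dot v=u$. Each $v_c$ is a new scalar agent, and the old agents have no inputs. In $\G^+$, join all old agents to each other, and join $v_c$ to the three agents that the input of cell $c$ could read before.

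For the admissible gains, this change only increases each $\ell_c$ by one. The first assertion of Lemma \ref{le:ring} is unaffected. The proofs of (i) and (iii) use the $\ell_c$ only through $\ell_c\le4$ and $n\le40L$, and now $n=31L+7$. So a fixed gain with the bounds in (i) exists, and (iii) and (\ref{lower}) still hold.

Given $\theta$, use (ii) to choose $K\in\SK(\G)$ such that $F=A(\theta)-BK$ is stable. Let $X\succ0$ solve $F^TX+XF=-I$, and set $e=v+Kx$. Under the centralized feedback
\[
u=-K(A(\theta)x+Bv)-B^TXx-e,
\]
we have $\dot x=Fx+Be$ and $\dot e=-B^TXx-e$. Hence $x^TXx+\|e\|^2$ has derivative $-\|x\|^2-2\|e\|^2$. In the coordinates $(x,v)$ its matrix is
\[
P=\begin{pmatrix}X+K^TK&K^T\\K&I\end{pmatrix}\in\SP(\G^+),
\]
which proves (\ref{LMI}). A stabilizing gain in $\SK(\G^+)$ then exists by \cite[Lemma 1]{Jing21}.
\end{proof}

We next show that the cost cannot be much larger than (\ref{lower}). Some limit on the precision of the known entries is needed for this, since increasing $a_0$ makes the cost arbitrarily large at fixed $L$. Let $p=\dim\SK(\G)$.

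\begin{assumption}\label{as:bits}
We have $n\ge2$, $m\le n$ and $p,q\ge1$. The entries of $A_0$ and $B$ are quotients of integers with at most $\tau$ bits.
\end{assumption}

Decision methods were applied to output feedback in \cite{Anderson75}, and \cite[Theorem 2]{Liu26} bounds their bit complexity for a known plant. We need a bound that is uniform in $\theta$. We use the following case of \cite[Theorem 14.16]{Basu06}. Consider a formula with one free real variable and two quantifier blocks of sizes $q$ and $p$. Suppose its polynomials have degree at most $d\ge2$ and integer coefficients of at most $\tau'$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\tau'd^{O(pq)}$ bits.

\begin{lemma}\label{le:radius}
Under Assumptions \ref{as:main} and \ref{as:bits}, there is $\varepsilon\in(0,1]$ with $\log_2(1/\varepsilon)\le\tau n^{O(pq)}$ and the following property. For every $\bar\theta\in[0,1]^q$, some $K(\bar\theta)\in\SK(\G)$ stabilizes all $A(\theta)$ with $\theta\in[0,1]^q$ and $\|\theta-\bar\theta\|_{\max}\le\varepsilon$.
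\end{lemma}
\begin{proof}
The matrix $A(\theta)-BK$ is stable if and only if its Hurwitz determinants $\Delta_1,\dots,\Delta_n$ are positive. These are polynomials in $(\theta,K)$ of degree at most $n^2$. Their coefficients have a common denominator, and a sum of absolute values, bounded by $2^{\tau n^{O(1)}}$. For $R\ge1$, consider the statement
\[
\forall\theta\in[0,1]^q\ \exists K\in\SK(\G):\ \|K\|_F^2\le R^2,\ \min_iR\Delta_i\ge1 .
\]
It holds for all large $R$, by Assumption \ref{as:main}, continuity and compactness. Eliminate the quantifiers. By Cauchy's root bound, the resulting polynomials in $R$ have constant signs for $R\ge R_0$, where $\log_2R_0\le\tau n^{O(pq)}$. So the statement holds at $R_0$, and we let $K(\bar\theta)$ be a gain that it provides.

For $\|K\|_F\le R_0$, each $\Delta_i$ is Lipschitz in $\theta\in[0,1]^q$ with constant at most $2^{\tau n^{O(1)}}R_0^{n^2}$. Choose $\varepsilon$ so that its product with this constant is at most $1/(2R_0)$. Then every $\Delta_i$ stays positive.
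\end{proof}

\begin{algorithm}[htbp]
\small
\caption{Least-Squares Algorithm for Problem \ref{pr:main}}\label{alg:LS}
\textbf{Input}: the family (\ref{family}), $B$, $K_s$, $\kappa$, and $\varepsilon$ from Lemma \ref{le:radius}.\\
\textbf{Output}: $K_d$.
\begin{itemize}
\item[1.] Apply $u=-K_sx$ until time $T=1536\,n\kappa^3/\varepsilon^2$.
\item[2.] Form $\Sigma=\int_0^Txx^Tdt$ and $\hat F=(\int_0^Tdx\,x^T)\Sigma^{-1}$. Read $\hat\theta$ from the corresponding entries of $\hat F+BK_s-A_0$.
\item[3.] Let $\bar\theta$ be a point nearest to $\hat\theta$ in a fixed finite $\varepsilon/4$-net of $[0,1]^q$, in the norm $\|\cdot\|_{\max}$. Return $K_d=K(\bar\theta)$.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:upper}
Under Assumptions \ref{as:main} and \ref{as:bits}, Algorithm \ref{alg:LS} solves Problem \ref{pr:main} with $J(\theta)\le\kappa^4\,2^{\tau n^{O(pq)}}$ for every $\theta$.
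\end{theorem}
\begin{proof}
Let $F=A(\theta)-BK_s$. Assumption \ref{as:main} gives $\mathbb E\|x(t)\|^2\le\kappa$. Hence $J(\theta)\le\kappa T$, which is the stated bound.

Let $M=\int_0^Tdw\,x^T$, so that $\mathbb E\|M\|_F^2\le n\kappa T$. By Markov's inequality, with probability at least $2/3$ we have both $\|M\|^2\le6n\kappa T$ and $\|x(T)\|^2\le6\kappa$. It\^o's formula gives
\[
x(T)x(T)^T=F\Sigma+\Sigma F^T+M+M^T+TI .
\]
Evaluate this on a unit eigenvector of $\Sigma$ with eigenvalue $\lambda$. On the above event,
\[
2\kappa\lambda\ge T-2\sqrt{6n\kappa T}-6\kappa\ge T/2 .
\]
Thus $\|\hat F-F\|=\|M\Sigma^{-1}\|\le4\sqrt{6n\kappa^3/T}=\varepsilon/4$. Some net point is within $\varepsilon/2$ of $\hat\theta$, so $\|\bar\theta-\theta\|_{\max}\le3\varepsilon/4$. By Lemma \ref{le:radius}, $K_d$ is stabilizing.
\end{proof}

\begin{remark}
Consider the networks satisfying both assumptions that have bounded degree, agents of bounded size, $q=1$, and $\tau,\kappa$ polynomial in $N$. Then $n,p=O(N)$. Once these bounds admit our cycle, Theorems \ref{th:lower} and \ref{th:upper} place the worst-case cost of the best algorithm between $2^{2^{\Omega(N)}}$ and $2^{2^{O(N\log N)}}$, for $N=15L+2$.
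\end{remark}

\section{A Numerical Example}\label{sec:example}

Take $L=1$, so that $N=17$, $n=31$ and $Z=h^3$ with $h=s-3$. To place all poles at $-1$, choose for $\mathsf S_0$, $\mathsf S_1$ and $\mathsf W_1$ the polynomials
\[
1-64h(1+h)^2,\quad 1-\tfrac{75985}{16}h^2(h-1),\quad 1+\tfrac{287}4h .
\]
Let the other $g_c$ be constants with product $4^{31}$. Then
\[
U\equiv4^{31}\left(1+\tfrac{31}4h+\tfrac{465}{16}h^2\right)\equiv(s+1)^{31}\pmod Z,
\]
so Lemma \ref{le:ring} gives the desired gain. It has $\theta-k_\xi/k_y=16/75985$, in agreement with the bound $1/2048$ in (\ref{fragile}). Table \ref{tab:values} evaluates the bounds for larger cycles. In each case, one additional hop of communication removes the need for any data.

\begin{table}[htbp]
\centering
\caption{Required precision and cost of learning.}\label{tab:values}
\begin{tabular}{cccc}
\toprule
$L$ & Agents & $\varepsilon_L$ & $J(\theta)$ exceeds\\
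\midrule
1 & 17 & $2^{-10}$ & $10^{5}$\\
2 & 32 & $2^{-24}$ & $10^{14}$\\
4 & 62 & $2^{-112}$ & $10^{67}$\\
8 & 122 & $2^{-2048}$ & $10^{1232}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:conclusion}

With noisy data, passing from a centralized stabilizing gain to a static distributed one can have doubly exponential cost, even on a cycle of small agents. The guarantee of \cite{Jing21} therefore has no extension of singly exponential cost to noisy data and all networks that admit a distributed stabilizing gain. The bound is a worst-case result. It uses unactuated agents and exact relations among the known entries, and it does not cover dynamic controllers. We do not know whether it persists when all nearby systems are required to admit a distributed stabilizing gain, or whether the factor $\log N$ in the upper bound is needed.

\section{Appendix: Proof of Theorem \ref{th:gains}}\label{sec:appendix}

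We begin with some estimates. Let $\zeta=L(s-2)$, so that $s=z_j$ corresponds to $\zeta=j$. Let $\varphi(h)=h^2(h-1)$, so that $f_i=L^{-3}\varphi(\zeta-i)$. For a real polynomial $g$ with $g(z_j)\ne0$, define
\[
\Lambda_j(g)=\frac{g'}g\Big|_{\zeta=j},\qquad
\Gamma_j(g)=\Big(\frac{g''}g-\frac{g'^2}{g^2}\Big)\Big|_{\zeta=j},
\]
where primes denote derivatives in $\zeta$. Both quantities add under products and vanish on constants. Together with $g(z_j)$, they determine $g$ modulo $(s-z_j)^3$.

For $1\le j\le L$, call the following $3(L-1)$ polynomials \emph{remote from $j$}: $\varphi(\zeta-i)$ for $0\le i\le L$ with $i\ne j-1,j$, and $(\zeta-i)^3$ and $\zeta-i$ for $1\le i\le L$ with $i\ne j$.

\begin{lemma}\label{le:est}
Let $1\le j\le L$ and $a,b\in\mathbb R$.

(a) If $\chi$ is real and monic in $s$, has degree at most $40L$, and has all roots in $\re s\le1$, then $|\chi(z_j)|\ge1$ and $|\Lambda_j(\chi)|,|\Gamma_j(\chi)|\le40$.

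(b) The following values hold:
\[
\begin{array}{lcc}
g&\Lambda_j(g)&\Gamma_j(g)\\\hline
1-a\varphi(\zeta-j)&0&2a\\
1-a\varphi(\zeta-j+1)&-a&-4a-a^2\\
1+b(\zeta-j)&b&-b^2\\
1+b(\zeta-j)^3&0&0
\end{array}
\]

(c) If $\psi$ is remote from $j$ and $g=a\psi+b$ is nonzero at $z_j$, then $\Gamma_j(g)\le1$.

(d) If $\psi$ is remote from $j$ and $g=\psi+b$ with $|b|\le1/2$, then $g(z_j)\ne0$, $|\Lambda_j(g)|\le6$ and $|\Gamma_j(g)|\le48$.
\end{lemma}
\begin{proof}
(a) Each root $\lambda$ satisfies $|z_j-\lambda|\ge1$. It contributes $L^{-1}(z_j-\lambda)^{-1}$ to $\Lambda_j$ and $-L^{-2}(z_j-\lambda)^{-2}$ to $\Gamma_j$.

(b) The values of $(\varphi,\varphi',\varphi'')$ are $(0,0,-2)$ at 0 and $(0,1,4)$ at 1. The last two rows are immediate.

(c) Let $\rho=a/g(z_j)$. At $\zeta=j$ we have $\psi'\ne0$, and
\[
\Gamma_j(g)=\rho\psi''-\rho^2\psi'^2\le\big(\psi''/(2\psi')\big)^2 .
\]
With $h=j-i$, the quotient $\psi''/(2\psi')$ equals $\frac12\big(\frac1h+\frac1{h-2/3}\big)$, $\frac1h$ or 0 for the three types of $\psi$. Here $h$ is a nonzero integer, and $h\ne1$ for the first type. So the quotient has absolute value at most 1.

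(d) The polynomial $\psi$ is monic in $\zeta$ of degree at most 3, and its roots are integers other than $j$. Hence $|\psi|\ge1$, $|\psi'|\le3|\psi|$ and $|\psi''|\le6|\psi|$ at $\zeta=j$. Since $|g|\ge|\psi|/2$ there, $|\Lambda_j(g)|\le6$ and $|\Gamma_j(g)|\le12+36$.
\end{proof}

{\it Proof of Theorem \ref{th:gains}.}
(i) Let each input read the whole state of its own cell and nothing else. Such a gain lies in $\SK(\G^2)$. In every cell other than $\mathsf S_L$, place all poles at $-2$. The gains are bounded because $\pi_c$ has bounded degree and coefficients.

In $\mathsf S_L$, take $\mu\ge6$ and divide:
\[
(s+\mu)^{\ell+3}=Q(s)f_L(s)+Y(s),\quad\deg Y\le2 .
\]
The feedback $u=-(Q(s)-s^\ell)y-Y(s)\xi$ does not depend on $\theta$. It gives the characteristic polynomial $(s+\mu)^{\ell+3}-\theta Q(s)$. The coefficient of $s^{\ell-i}$ in $Q$ is $O(\mu^i)$, with an absolute constant. On $\re s\ge-2$ we have $|s+\mu|\ge2\mu/3$, so $|s|+\mu\le4|s+\mu|$ and $|Q(s)|=O(|s+\mu|^\ell)$. For a large absolute $\mu$, there are thus no roots in $\re s\ge-2$ for any $\theta\in[0,1]$.

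The closed-loop matrix is now block diagonal. Its blocks have bounded size, bounded entries and spectra in $\re s\le-2$. Putting each block in Schur form gives the bound $Ce^{-t}$.

(ii) Set $\alpha_0=1/a_0$. For a point $(\alpha_i,\beta_i,\gamma_i)_{i=1}^L$ of the box $\mathcal B=[-\frac12,\frac12]^{3L}$ and a constant $D>0$, consider
\begin{equation}\label{ansatz}
\begin{split}
U=D&\prod_{i=0}^L\big(\varphi(\zeta-i)-\alpha_i\big)\\
&\times\prod_{i=1}^L(\zeta-i+\beta_i)\big((\zeta-i)^3+\gamma_i\big).
\end{split}
\end{equation}
The factors are admissible for $\mathsf S_i$, $\mathsf W_i$ and $\mathsf V_i$, and the cells $\mathsf H_j$ supply $D$. In (\ref{gL}) we take $k_y=L^3$ and $k_\xi=L^3\theta-\alpha_L$. By Lemma \ref{le:ring}, it suffices to make $U$ and $\chi$ have the same value, $\Lambda_j$ and $\Gamma_j$ at each $z_j$.

Let $\Phi_j$ be the product of the $3(L-1)$ factors in (\ref{ansatz}) that come from polynomials remote from $j$. By Lemma \ref{le:est}(a) and (d), $\Phi_j(z_j)\ne0$ on $\mathcal B$, and
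\[
\delta_j=\Lambda_j(\chi)-\Lambda_j(\Phi_j),\quad
\eta_j=\Gamma_j(\chi)-\Gamma_j(\Phi_j)
\]
are continuous on $\mathcal B$, with $|\delta_j|\le58L$ and $|\eta_j|\le184L$. Starting from $a_0=64L$, define continuous functions on $\mathcal B$ by
\begin{equation}\label{recursion}
\begin{split}
b_j&=a_{j-1}+\delta_j,\\
2a_j&=a_{j-1}^2+4a_{j-1}+b_j^2+\eta_j,\\
e_j&=\frac{\chi(z_j)\,a_{j-1}a_jb_j}{D\,\Phi_j(z_j)},
\end{split}
\end{equation}
for $j=1,\dots,L$. If $a_{j-1}\ge64L$, then $b_j\ge6L$ and $a_j\ge a_{j-1}^2/2\ge64L$. So these bounds hold for all $j$. The functions $a_j$, $b_j$ and $\Phi_j$ do not depend on $D$. Since $\mathcal B$ is compact, we can fix $D$ so large that $|e_j|\le1/2$ on $\mathcal B$ for all $j$.

Then $(1/a_j,1/b_j,e_j)_{j=1}^L$ is a continuous map of $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point, where $\alpha_j=1/a_j$, $\beta_j=1/b_j$ and $\gamma_j=e_j$. At this point, Lemma \ref{le:est}(b) gives
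\[
\begin{split}
U(z_j)&=D\alpha_{j-1}\alpha_j\beta_j\gamma_j\Phi_j(z_j),\\
\Lambda_j(U)&=-a_{j-1}+b_j+\Lambda_j(\Phi_j),\\
\Gamma_j(U)&=2a_j-4a_{j-1}-a_{j-1}^2-b_j^2+\Gamma_j(\Phi_j).
\end{split}
\]
By (\ref{recursion}), these equal $\chi(z_j)$, $\Lambda_j(\chi)$ and $\Gamma_j(\chi)$, as required.

(iii) Let $\chi=\det(sI-A(\theta)+BK)$ and $1\le j\le L$. By Lemmas \ref{le:ring} and \ref{le:est}(a), $U(z_j)=\chi(z_j)\ne0$. So no $g_c$ vanishes at $z_j$, and
\begin{equation}\label{sumrule}
\sum_{c=1}^m\Gamma_j(g_c)=\Gamma_j(\chi)\ge-40 .
\end{equation}
For $1\le i\le L$, the polynomial $g_c$ of $\mathsf S_i$ is nonzero at $z_i$. It is therefore a nonzero multiple of $1-a_i\varphi(\zeta-i)$ for some real $a_i$, now determined by $K$ and $\theta$. For $\mathsf S_0$ the same holds with $a_0=64L$.

Apply Lemma \ref{le:est}(b) to $\mathsf S_{j-1}$, $\mathsf S_j$, $\mathsf W_j$ and $\mathsf V_j$. The last two contribute at most 0 to (\ref{sumrule}), and the cells of type $\mathsf H$ contribute 0. Each of the other $3(L-1)$ cells contributes at most 1, by Lemma \ref{le:est}(c). Hence
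\[
2a_j\ge a_{j-1}^2+4a_{j-1}-3L-40 .
\]
If $a_{j-1}\ge64L$, this gives $a_j/2\ge(a_{j-1}/2)^2$. By induction, $a_L\ge2/\varepsilon_L$.

Comparing with (\ref{gL}) shows that $a_L=k_y/\big(L^3(k_y\theta-k_\xi)\big)$. So $k_y\ne0$ and
\[
\theta-\frac{k_\xi}{k_y}=\frac1{L^3a_L}\in\Big(0,\frac{\varepsilon_L}2\Big].
\]
Finally, for $\mathsf S_L$ we have $|g_c(z_L)|=|k_y\theta-k_\xi|\le\varepsilon_L\|K\|_{\max}$. Every other cell has $|\pi_c(z_L)|\le2$, and hence $|g_c(z_L)|\le3\|K\|_{\max}$. Therefore
\[
1\le|\chi(z_L)|=|U(z_L)|\le\varepsilon_L\,(3\|K\|_{\max})^m,
\]
which completes the proof of (\ref{fragile}). \QEDA

\end{document}
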